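# A Row-by-Row Proof of the Cost Bounds for Sparse Cholesky Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller [2020] showed that the Cholesky factor $\mathbf L$ of a positive definite matrix can be computed with $O(\|\mathbf L\|_0+\eta_3(\mathbf L))$ flops, provided the positions of its $\|\mathbf L\|_0$ non-zero entries are known. Here $\eta_3(\mathbf L)$ is the number of 3-cycles in the graph of $\mathbf L$. He then used an extremal bound for 3-cycles to obtain the estimate $O(\|\mathbf L\|_0^{1.5})$. We derive both results from one observation: computing a row of $\mathbf L$ takes at most two flops per non-zero entry of the principal submatrix selected by that row. The proof needs no extremal graph theory, allows numerical cancellation, and applies equally when only a superset of the non-zero positions is known.

## 1 Introduction

Bayesian inference for crossed random effects models requires samples from high-dimensional Gaussian distributions. These are usually drawn by factorizing the precision matrix as $\mathbf Q=\mathbf L\mathbf L^T$. The standard algorithm for this is cubic in the dimension, so it is important to know how much work can be saved when $\mathbf L$ is sparse.

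The main theorem of Müller [2020] (Theorem 3.2 and Corollary 3.2.1) answers this question. If the non-zero positions of $\mathbf L$ are given, the factor can be obtained with $f$ flops, where

$$f=O\big(\|\mathbf L\|_0+\eta_3(\mathbf L)\big)\qquad\text{and}\qquad \|\mathbf L\|_0\le f=O\big(\|\mathbf L\|_0^{1.5}\big).\tag{1}$$

His proof has two stages. The first accounts separately for initializations, divisions, diagonal sums and off-diagonal sums, and matches the terms of the last group with 3-cycles. The second uses the fact that complete graphs have the most 3-cycles for their number of edges, with a reference to Rivin [2002], who bounds cycle counts through the eigenvalues of the adjacency matrix.

Papaspiliopoulos et al. [2021] (Theorem 2) prove the upper bound for the positions predicted from the graph of $\mathbf Q$. They also pass through 3-cycles and Rivin's theorem. Pandolfi et al. [2024] (Theorem 1) state the same bound and describe it as the more involved part of their result.

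### 1.1 Main Contributions

We give a shorter, self-contained proof of (1). To each row of $\mathbf L$ we attach a block of positions, and we show that the size of this block determines the cost of the row. Listing the positions in the block gives the first half of (1), even as an exact formula. The upper bound in the second half holds because the block fits both into a square and into $\mathbf L$.

Müller's first stage is already short, and the gain there is that one count replaces four. The larger gain is that the second stage is no longer needed: the exponent $1.5$ is obtained without mentioning a graph.

The ingredients have earlier sources. The correspondence between products and 3-cycles is Müller's. Computing $\mathbf L$ row by row is the classical up-looking method (Chapter 4 in Davis [2006]). Bounding a local count in two ways and taking the geometric mean is a standard device for counting triangles. It appears, followed by the Cauchy–Schwarz inequality, in Section 2.2 of Ngo et al. [2013], and the two local bounds also occur in the proof of Theorem 2 in Rivin [2002]. Our contribution is to apply this device directly to the flops of a row, so that one count yields all of (1). No cited result is used in the proofs.

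### 1.2 Outline of This Paper

Section 2 contains the complete proof of (1). Section 3 applies it to the case where the non-zero positions are predicted from $\mathbf Q$. Section 4 summarizes the argument.

### 1.3 Conventions and Definitions

Throughout, $\mathbf Q\in\mathbb R^{n\times n}$ is symmetric positive definite and $\mathbf Q=\mathbf L\mathbf L^T$, where $\mathbf L$ is lower triangular with positive diagonal. A flop is one addition, subtraction, multiplication, division or square root. As in Müller [2020], arithmetic is exact and the handling of indices is not counted. Lower bounds refer to the flops of the algorithm under study.

A *pattern* for $\mathbf L$ is a set $S$ of positions $(i,j)$, $1\le j\le i\le n$, such that $\mathbf L$ vanishes outside $S$. In particular, $S$ contains the diagonal. The graph of $S$ has vertices $1,\dots,n$ and an edge $\{i,j\}$ for each $(i,j)\in S$ with $i>j$. Its number of 3-cycles is denoted by $\eta_3(S)$. For the *exact pattern* $S=\{(i,j):L_{ij}\ne0\}$ we have $|S|=\|\mathbf L\|_0$ and $\eta_3(S)=\eta_3(\mathbf L)$.

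## 2 Computation of the Cholesky Factor Row by Row

Fix a pattern $S$. For each row $i$ define

$$R_i=\{j:(i,j)\in S\},\qquad r_i=|R_i|,\qquad B_i=S\cap(R_i\times R_i).$$

We call $B_i$ the *block* of row $i$. Note that $\sum_i r_i=|S|$.

Let $j\in R_i$. A product $L_{ik}L_{jk}$ vanishes unless $k\in R_i$ and $(j,k)\in S$, that is, unless $(j,k)\in B_i$. The $(i,j)$ entry of $\mathbf Q=\mathbf L\mathbf L^T$ therefore reads

$$Q_{ij}=\sum_{k:\,(j,k)\in B_i}L_{ik}L_{jk}.\tag{2}$$

> **Algorithm 1: Row-by-row factorization on $S$**
>
> for $i=1,\dots,n$ do
>
> &emsp;for $j\in R_i$ in increasing order, solve (2) for $L_{ij}$

We write $f$ for the total number of flops of this algorithm.

**Lemma 2.1.** *Algorithm 1 computes $\mathbf L$ and spends $2|B_i|-r_i$ flops on row $i$.*

*Proof.* Each term of (2) with $k<j$ involves only entries that are already known, and two flops move it to the left-hand side. What remains is the term $L_{ij}L_{jj}$. One more flop yields $L_{ij}$: a division by $L_{jj}>0$, or a square root if $j=i$. Each equation thus costs twice its number of terms, minus one. The $r_i$ equations of row $i$ have $|B_i|$ terms in total. $\square$

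**Theorem 2.2.** *If a pattern $S$ for $\mathbf L$ is known, Algorithm 1 computes $\mathbf L$ with*

$$f=3|S|-2n+2\eta_3(S)\tag{3}$$

*flops, and*

$$|S|\le f\le 2|S|^{1.5}.\tag{4}$$

*In particular, the exact pattern gives (1).*

*Proof.* The diagonal and the last row of $B_i$ together contain $2r_i-1$ positions. Its other positions are the pairs $(j,k)$ with $k<j<i$ and $(i,j),(i,k),(j,k)\in S$, one for each 3-cycle with largest vertex $i$. If there are $t_i$ such cycles, row $i$ costs $2(2r_i-1+t_i)-r_i=3r_i-2+2t_i$ flops. Summing over $i$ gives (3).

By definition, $|B_i|\le r_i^2$ and $|B_i|\le|S|$. Multiplying these and taking the square root gives $|B_i|\le r_i\sqrt{|S|}$, so

$$f\le 2\sum_i|B_i|\le 2\sqrt{|S|}\,\sum_i r_i=2|S|^{1.5}.$$

Finally, each of the $|S|$ equations costs at least one flop. $\square$

This completes the proof of (1). The bound on 3-cycles that the earlier proofs take as an input is now a consequence, since (3) and (4) give $\eta_3(S)\le f/2\le|S|^{1.5}$. Rivin's method gives a better constant, which (1) does not require.

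Two examples illustrate the theorem. The first, Proposition 1 in Müller [2020], shows that the exponent in (4) cannot be lowered. Let $n=s^2$, and let $S$ consist of the diagonal and a full lower triangle in the first $s$ rows. Then $n\le|S|\le 1.5\,n$ and $\eta_3(S)=\binom s3$, so $f$ is of order $|S|^{1.5}$.

The second shows that numerical cancellation is fully exploited. Let $\mathbf L$ have ones on the diagonal and in the first column, and zeros elsewhere. Then $\mathbf Q$ has no zero entry, so its graph predicts a dense factor. The exact pattern, however, has $2n-1$ positions and no 3-cycle, and (3) gives $f=4n-3$.

## 3 Predicted Patterns and the Fill

Cancellations are usually not known in advance. Müller [2020] therefore extends (1) to the positions that can be predicted from the graph of $\mathbf Q$, in which distinct vertices $i,j$ are adjacent when $Q_{ij}\neq0$. This extension is a special case of Theorem 2.2.

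**Definition 3.1.** The *fill* $F$ consists of the diagonal and of all $(i,j)$ with $i>j$ such that the graph of $\mathbf Q$ has a path from $i$ to $j$ whose interior vertices, if any, are smaller than $j$. We write $n_L=|F|$, and $c_k$ for the number of positions of $F$ in column $k$.

The next fact is classical (Rose et al. [1976]). We include its proof for completeness.

**Lemma 3.1.** *If $k<j<i$ and $(i,k),(j,k)\in F$, then $(i,j)\in F$. Moreover, $F$ is a pattern for $\mathbf L$.*

*Proof.* Joining the two paths at $k$ gives a walk from $i$ to $j$ whose interior vertices are at most $k<j$. This walk contains the required path.

For the second claim we use induction on the column $j$. Let $i>j$ and $L_{ij}\ne0$. Since $L_{ij}L_{jj}=Q_{ij}-\sum_{k<j}L_{ik}L_{jk}$, either $Q_{ij}\neq0$ or $L_{ik}L_{jk}\ne0$ for some $k<j$. In the first case $(i,j)\in F$ by definition. In the second, $(i,k),(j,k)\in F$ by induction, and the first claim applies. $\square$

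**Corollary 3.1.1.** *With $S=F$, Algorithm 1 computes $\mathbf L$, and*

$$\frac{n_L^2}{n}\;\le\; f\;=\;3n_L-2n+2\eta_3(F)\;=\;\sum_{k=1}^n c_k^2\;\le\;2n_L^{1.5}.$$

*Proof.* Theorem 2.2 gives the first equality and the upper bound. By Lemma 3.1, exactly $\binom{c_k-1}{2}$ of the 3-cycles have smallest vertex $k$. The second equality follows because $3c_k-2+2\binom{c_k-1}{2}=c_k^2$. The lower bound is the Cauchy–Schwarz inequality applied to $\sum_k c_k=n_L$. $\square$

This recovers the well-known formula in terms of column counts, together with the bounds in Theorem 1 of Pandolfi et al. [2024].

## 4 Summary

Given a pattern $S$ containing the non-zero positions of $\mathbf L$, row $i$ of the factor can be computed with $2|B_i|-r_i$ flops. Outside its diagonal and last row, the block $B_i$ lists the 3-cycles with largest vertex $i$, which gives Müller's cost formula. The block also lies in both $R_i\times R_i$ and $S$, which gives the exponent $1.5$. The same argument covers the exact pattern and the fill.
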